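# Symmetric Spiking Networks with Small Spikes Attain the Optimal Competitive Ratio and Approximate Volumes from Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An integrate-and-fire network with connectivity $A^\top A$, small instantaneous spikes and a constant input is known to perform $\ell_1$ minimization. Such networks were proposed, however, as encoders of signals that change. We study what they compute when the input changes, adversarially or at random.

Measure coding error by the largest absolute membrane potential. On every continuous signal, a two-sided network with threshold $\eta$ and spike strength $\alpha<2(\eta-\delta)$ fires at most $\frac{\eta+\delta}{\eta-\delta-\alpha/2}$ times as much as the best code of error $\delta$, even if that code knows the future. We prove that no causal encoder of error $\eta$, randomized or not, guarantees a ratio below $\frac{\eta+\delta}{\eta-\delta}$ for all $A$. Hence, as $\alpha\to0$, the threshold rule has exactly the optimal worst-case competitive ratio.

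When the input is a constant plus isotropic white noise, the long-run firing rates converge, as $\alpha\to0$, to the gradient of a free energy defined on the network's dual polytope. The same argument shows that one spike count estimates the volume of any polytope in $\mathbb R^m$ lying between the balls of radii $1$ and $R$. Relative error $\epsilon$ takes time and expected spike count polynomial in $m$, $R$ and $1/\epsilon$. The network has one neuron per inequality, plus $2m$ neurons whose common threshold rises slowly.

## 1 Introduction

Spikes are expensive, and a long-standing hypothesis in neuroscience is that circuits represent their inputs with as few of them as possible. Boerlin, Machens and Denève [BMD13] turned this hypothesis into a model by letting a neuron fire whenever a spike would improve the current representation enough. The resulting *spiking neural network* (SNN) consists of integrate-and-fire neurons with potentials

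$$\frac{d\mathbf u(t)}{dt}=-\lambda\mathbf u(t)-\alpha A^\top A\,\mathbf s(t)+A^\top\mathbf b(t).\tag{1}$$

Here $\mathbf s$ is the spike train, $\mathbf b$ the input, $\lambda\ge0$ the leak and $\alpha$ the spike strength.

Chou, Chung and Lu [CCL17, CCL19] asked which problem this network solves on its own, with no gadgets added. For constant input and no leak, their answer is $\ell_1$ minimization. They view the network as a particle that drifts inside a polytope and is pushed back from the walls by spikes.

That answer leaves out the task for which the model was built. The firing rule is greedy. When the signal changes, a spike that helps now may have to be undone later, and a clairvoyant encoder might have used quite different neurons. Real inputs are also noisy, which keeps the particle away from the optimal vertex. Two questions follow.

- Is threshold firing a good way to encode a changing signal, or would a cleverer rule save spikes?
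- What does the network compute when its input is noisy?

For the first question we find the best guarantee that any causal encoder can offer over all $A$, with error measured by the potentials. The SNN attains it, including the constant, in the limit of small spikes. Memory, randomness and unlimited computation do not improve it.

For the second, we show that white input noise takes a network with small spikes from optimization to integration. Its firing rates measure the weighted areas of the walls, and this suffices to approximate the volumes of polynomially rounded polytopes in polynomial time.

### 1.1 Related works

**Spiking networks.** The link with static convex programs was developed in [HGC12, BDM13, TLD17, CCL17, CCL19, MKM20]. In particular, [CCL19] proves $\ell_1$ convergence for constant, noiseless input under regularity conditions on $A$. Calaim et al. [CDGM22] observe that the same polytope bounds the coding error for changing signals.

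The closest optimality result is due to Moser and Lunglmayr [ML24]. They prove that a single non-leaky neuron gives a sparsest code for its error tolerance, and that this can fail with leak. We know of no earlier competitive analysis of the recurrent network. Noisy spiking networks have also been designed as samplers [BBNM11, SD14].

**Online algorithms.** For $\lambda=0$ our coding problem is an instance of convex body chasing, where the general ratio is linear in the dimension [Sel20, AGTG21]. Dimension-free ratios are known for well-conditioned functions [AGG20]. For nonnegative packing and covering constraints of sparsity $d$, slack $\epsilon$ allows ratio $O(\epsilon^{-1}\log(d/\epsilon))$ [BBLS23]. Our constraints have arbitrary signs and conditioning, and our ratio depends on neither dimension nor sparsity. Comparing with a more constrained offline solution follows Sleator and Tarjan [ST85].

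**Volumes.** Randomized polynomial-time volume approximation is due to Dyer, Frieze and Kannan [DFK91], whose idea of a growing sequence of bodies we use. Diffusions have been used for surface area [BNN06] and sampling [BEL18]. Dedicated algorithms such as [CV18] are much faster than our network. Our claim concerns the power of the dynamics (1).

**Borrowed techniques.** Our comparison lemma is a finite-spike form of the squared-distance argument used for reflected paths [Tan79] and online gradient descent [Zin03]. We also use the verification method of singular control [BSW80], Minty's monotonicity trick [Min62], and the adjoint relation for reflected diffusions [HW87]. Analysing a sampler through convexity, in place of mixing, appears in [DMM19].

### 1.2 Paper structure

Section 2 sets up the model and summarizes the results. Section 3 proves the comparison lemma and the upper bounds. Section 4 gives the matching lower bound. Section 5 treats noisy input. Technical lemmas are proved in the appendices.

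## 2 Preliminaries

### 2.1 The simple SNN with changing input

The *dictionary* $A$ has distinct unit columns $A_1,\dots,A_n\in\mathbb R^m$. Neuron $i$ has threshold $\eta_i>0$, and $\eta_{\min}=\min_i\eta_i$. The *dual polytope*

$$P(\boldsymbol\eta)=\{\mathbf v: A_i^\top\mathbf v\le\eta_i\text{ for all }i\}$$

is assumed bounded. Its $i$-th *wall* is $W_i=\{\mathbf v\in P(\boldsymbol\eta):A_i^\top\mathbf v=\eta_i\}$.

The network is *two-sided* if its columns are closed under negation and all thresholds equal one number $\eta$. A pair $\pm A_i$ then forms one two-sided neuron of [CCL17]. Unmarked norms are Euclidean.

**Definition 1 (signals and codes)** *A signal is a continuous path $\mathbf f$ in $\mathbb R^m$ starting in the interior of $P(\boldsymbol\eta)$, at $\mathbf 0$ unless stated otherwise. A code is a right-continuous, coordinatewise nondecreasing path $\mathbf z$ in $\mathbb R^n$ with $\mathbf z(0)=\mathbf 0$. Its readout and error are*

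$$\mathbf y(t)=\int_{(0,t]}e^{-\lambda(t-s)}A\,d\mathbf z(s),\qquad \mathbf v(t)=\mathbf f(t)-\mathbf y(t).$$

*Its cost up to time $T$ is $\|\mathbf z(T)\|_1$.*

A general code may fire arbitrary real amounts, which we call *mass*. The SNN fires only in units of $\alpha$.

**Definition 2 (simple SNN)** *Let $0<\alpha<2\eta_{\min}$. When $A_i^\top\mathbf v\ge\eta_i$, neuron $i$ spikes: $z_i$ increases by $\alpha$, so $\mathbf v$ becomes $\mathbf v-\alpha A_i$. Spikes take no time. They are processed one at a time, smallest index first, until every neuron is below threshold. The firing rate is $\hat{\mathbf x}(T)=\mathbf z(T)/T$.*

If $\mathbf f'=-\lambda\mathbf f+\mathbf b$, the potentials $\mathbf u=A^\top\mathbf v$ obey (1). For $\lambda=0$ and constant $\mathbf b$, the error $\mathbf v$ is the dual vector of [CCL17].

**Lemma 1** *The simple SNN fires finitely many spikes in every bounded time interval.*

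**Proof:** See Appendix A.1. ∎

We write $\mathbf v(t)$ for the value after all spikes at time $t$. Thus both $\mathbf v(t^-)$ and $\mathbf v(t)$ lie in $P(\boldsymbol\eta)$.

### 2.2 Computational problems

For a two-sided network, call a code *$\delta$-accurate* on $[0,T]$ if its error satisfies $\|A^\top\mathbf v(t)\|_\infty\le\delta$ throughout. Let $\mathbf{OPT}_\delta(\mathbf f,T)$ be the infimum of the costs of such codes.

An *encoder* assigns a code to each signal, possibly using a random seed. It is *causal* if the code on $[0,t]$ depends only on the seed and the signal on $[0,t]$. The SNN is a causal $\eta$-accurate encoder.

**Problem 1 (online spike coding)** *Given $A$ and $\delta<\eta$, find a causal $\eta$-accurate encoder whose expected cost is at most $r\cdot\mathbf{OPT}_\delta(\mathbf f,T)$ for all $\mathbf f$ and $T$, with the competitive ratio $r$ as small as possible.*

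The second problem integrates over the dual polytope.

**Problem 2 (free energy)** *Given $A,\boldsymbol\eta,\mathbf b,\lambda$ and a temperature $\theta>0$, compute*

$$F(\boldsymbol\eta)=\theta\log\int_{P(\boldsymbol\eta)}\exp\Big(\frac{\mathbf b^\top\mathbf v-\lambda\|\mathbf v\|^2/2}{\theta}\Big)\,d\mathbf v\tag{2}$$

*and its gradient in $\boldsymbol\eta$.*

For $\mathbf b=\mathbf 0$, $\lambda=0$ and $\theta=1$, this is the logarithm of the volume.

**Remark 1** As $\theta\to0$, $F$ tends to $\max_{\mathbf v\in P(\boldsymbol\eta)}(\mathbf b^\top\mathbf v-\lambda\|\mathbf v\|^2/2)$. By duality, for $\lambda=0$ this is the weighted $\ell_1$ optimum $\min\{\boldsymbol\eta^\top\mathbf x:A\mathbf x=\mathbf b,\ \mathbf x\ge0\}$. For $\lambda>0$ it is the LASSO optimum $\min_{\mathbf x\ge0}\boldsymbol\eta^\top\mathbf x+\|A\mathbf x-\mathbf b\|^2/(2\lambda)$. The programs previously associated with SNNs are thus zero-temperature limits of Problem 2.

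### 2.3 Our results

**Theorem 2.1 (informal)** *For every two-sided dictionary, every leak and $\alpha<2(\eta-\delta)$, the SNN solves Problem 1 with ratio $\frac{\eta+\delta}{\eta-\delta-\alpha/2}$. No ratio below $\frac{\eta+\delta}{\eta-\delta}$ is achievable for all dictionaries.*

The lower bound uses a specially built dictionary. For unpredictable inputs, optimality holds for each dictionary separately.

**Theorem 2.2 (informal)** *Let the integrated input of a two-sided SNN be a continuous square-integrable martingale, and let $\alpha<\eta$. Among causal $\eta$-accurate encoders, the SNN minimizes a fixed combination of expected squared error and spike cost, up to a factor $1-\alpha/\eta$. For small $\alpha$, every nearly optimal encoder has nearly the SNN's readout in mean square.*

**Theorem 2.3 (informal)** *With constant input plus isotropic white noise, the long-run firing rate is $\nabla F(\boldsymbol\eta)+O(\sqrt\alpha)$, with an instance-dependent constant. With $2m$ extra neurons and a threshold schedule, one spike count estimates the volume of a polytope between the balls of radii $1$ and $R$ to relative error $\epsilon$, in time $\mathrm{poly}(m,R,1/\epsilon)$.*

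The formal versions are Theorems 3.1 and 4.1, Theorem 3.2, and Theorems 5.1 and 5.2, respectively.

## 3 Warm-up: Comparing the SNN with another code

For a path $\mathbf g$, put

$$\mathcal E(\mathbf g)=\lambda\int_0^T\|\mathbf g(t)\|^2dt+\tfrac12\|\mathbf g(T)\|^2 .$$

Unstarred symbols in this section refer to the SNN, and starred symbols to a competitor.

**Theorem 3.1** *Consider a two-sided SNN with any $\lambda\ge0$. If $\delta\ge0$ and $\alpha<2(\eta-\delta)$, then for every signal and every $T$,*

$$\|\mathbf z(T)\|_1\le\frac{\eta+\delta}{\eta-\delta-\alpha/2}\cdot\mathbf{OPT}_\delta(\mathbf f,T).$$

The case $\mathbf f(t)=t\mathbf b$, $\lambda=\delta=0$ is the static $\ell_1$ problem of [CCL17, CCL19]. Our interest is in all other signals.

**Theorem 3.2** *Consider a two-sided SNN with $\alpha<\eta$. Let $d\mathbf f=-\lambda\mathbf f\,dt+d\mathbf M$, where $\mathbf M$ is a continuous square-integrable martingale starting at $\mathbf 0$. Give a code the loss $J(\mathbf z)=\mathcal E(\mathbf v)+\eta\|\mathbf z(T)\|_1$. Then every adapted $\eta$-accurate code $\mathbf z^*$ satisfies*

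$$\mathbb E J(\mathbf z^*)\ \ge\ \Big(1-\frac\alpha\eta\Big)\mathbb E J(\mathbf z)+\mathbb E\,\mathcal E(\mathbf y-\mathbf y^*).$$

### 3.1 The comparison lemma

Each neuron pushes along the direction in which it measures the error. Its spikes therefore move the readout toward any competitor that is sufficiently far inside that wall. For use in Section 5, we allow the competitor's readout an additional term $e^{-\lambda t}\mathbf y^*(0)$.

**Lemma 2** *Run a simple SNN and any code $\mathbf z^*$ on the same signal. Let $\mathbf d=\mathbf v-\mathbf v^*=\mathbf y^*-\mathbf y$ and $\bar{\mathbf v}^*(t)=\frac12(\mathbf v^*(t^-)+\mathbf v^*(t))$. Then*

$$\mathcal E(\mathbf d)\le\tfrac12\|\mathbf d(0)\|^2+\sum_i\int_{(0,T]}\big(\eta_i-A_i^\top\bar{\mathbf v}^*\big)\,dz_i^*-\sum_i\int_{(0,T]}\Big(\eta_i-\frac\alpha2-A_i^\top\mathbf v^*\Big)\,dz_i.\tag{3}$$

**Proof:** The signal cancels in $\mathbf d$. So $\mathbf d$ has bounded variation, with differential $-\lambda\mathbf d\,dt+A\,d\mathbf z^*-A\,d\mathbf z$. We follow $\frac12\|\mathbf d\|^2$, and when both codes jump at once we apply the competitor's jump first.

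The leak contributes $-\lambda\|\mathbf d\|^2dt$.

The competitor contributes $\sum_iA_i^\top(\mathbf v(t^-)-\bar{\mathbf v}^*(t))\,dz_i^*$. The midpoint makes this exact at jumps. Here $A_i^\top\mathbf v(t^-)\le\eta_i$.

A spike of neuron $i$ occurs at a state with $A_i^\top\mathbf v\ge\eta_i$. It contributes

$$-\alpha A_i^\top(\mathbf v-\mathbf v^*(t))+\frac{\alpha^2}2\le-\alpha\Big(\eta_i-\frac\alpha2-A_i^\top\mathbf v^*(t)\Big).$$

Summing the three contributions gives (3). ∎

### 3.2 Proofs of the upper bounds

**Proof of Theorem 3.1:** For a $\delta$-accurate competitor, $|A_i^\top\mathbf v^*|$ and $|A_i^\top\bar{\mathbf v}^*|$ are at most $\delta$. Since $\mathbf d(0)=\mathbf 0$, (3) gives

$$0\le(\eta+\delta)\|\mathbf z^*(T)\|_1-(\eta-\delta-\alpha/2)\|\mathbf z(T)\|_1 .$$

Take the infimum over competitors. ∎

**Proof of Theorem 3.2:** Assume $\mathbb EJ(\mathbf z^*)<\infty$, and let $Q=\frac12\mathbb E\|\mathbf M(T)\|^2$. Both errors are bounded, so their integrals against $\mathbf M$ have mean zero. Itô's formula for $\frac12\|\mathbf v^*\|^2$ gives

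$$\mathbb EJ(\mathbf z^*)=Q+\mathbb E\sum_i\int(\eta-A_i^\top\bar{\mathbf v}^*)\,dz_i^*.\tag{4}$$

Each SNN spike lowers $\frac12\|\mathbf v\|^2$ by at least $\alpha(\eta-\alpha/2)$. The same formula therefore shows that $\mathbb E\|\mathbf z(T)\|_1$ is finite and

$$\mathbb EJ(\mathbf z)\le Q+\tfrac\alpha2\,\mathbb E\|\mathbf z(T)\|_1.\tag{5}$$

Insert $A_i^\top\mathbf v^*\le\eta$ into (3), then use (4) and (5):

$$\mathbb E\,\mathcal E(\mathbf d)\le\mathbb EJ(\mathbf z^*)-Q+\tfrac\alpha2\mathbb E\|\mathbf z(T)\|_1\le\mathbb EJ(\mathbf z^*)-\mathbb EJ(\mathbf z)+\alpha\,\mathbb E\|\mathbf z(T)\|_1 .$$

Finally, $\|\mathbf z(T)\|_1\le J(\mathbf z)/\eta$. ∎

## 4 No causal encoder does better

The proof of Theorem 3.1 takes the worst case at every spike of both codes, so its constant may look loose. In fact, as $\alpha\to0$, no encoder improves on it.

**Theorem 4.1** *For all $0<\delta<\eta$ and $\epsilon>0$ there is a finite two-sided dictionary with the following property. For every leak $\lambda\ge0$, every randomized causal $\eta$-accurate encoder and every constant $C$, there are a signal $\mathbf f$ and a time $T$ such that $\mathbf{OPT}_\delta(\mathbf f,T)<\infty$ and the encoder's expected cost is at least*

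$$\Big(\frac{\eta+\delta}{\eta-\delta}-\epsilon\Big)\mathbf{OPT}_\delta(\mathbf f,T)+C.$$

The ratio equals $1+\frac{2\delta}{\eta-\delta}$, and the construction forces the two terms separately. The offline code writes a random word on a tape, ahead of a moving head. The signal displays only the part behind the head. Each offline spike also carries a visible tag.

The encoder must reproduce each tag at once, before it knows the accompanying letters. This costs $1$ per unit of offline mass. It must then write the letters soon after they appear, and hence in short pieces. This costs another $\frac{2\delta}{\eta-\delta}$.

**Lemma 3** *It suffices to prove Theorem 4.1 with columns of arbitrary lengths.*

**Proof:** See Appendix A.2. ∎

### 4.1 The dictionary

Take positive integers $K,\ell,D$ and $N\ge K+\ell$, and reals $\xi>0$ and $\Lambda\ge1$. Set

$$\mu=\frac{4\delta}{K(K+3)},\qquad c=\frac2{\ell(\ell+1)}.$$

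The space has an orthonormal basis consisting of $\mathbf e_0$, the *tags* $\mathbf g_1,\dots,\mathbf g_N$, and vectors $\mathbf e_{k,a}$ for each *cell* $k\in[N+K]$ and *letter* $a\in[D]$. Let $\Pi_k$ project onto the coordinates of cell $k$.

A *pattern* is a sum, possibly empty, of vectors $\mathbf e_{k,a}$ from distinct cells. The dictionary consists of the following vectors and their negatives:

- $\xi\mathbf e_0+\mathbf p$, for every pattern $\mathbf p$;
- $\xi\mathbf e_0+\Lambda\mathbf g_r+\mathbf p$, for every $r\in[N]$ and every pattern $\mathbf p$ using only cells $k>r$.

### 4.2 The random signal

The signal is a sequence of independently drawn *episodes*. An episode has rounds $0,1,\dots,N+K+1$, each of duration $\Delta$. Let $\gamma=e^{-\lambda\Delta(N+K+2)}$ be the decay over one episode.

At the start of an episode, draw a sign $s\in\{\pm1\}$ and a word $\omega\in[D]^{N+K}$, uniformly and independently. Write $\mathbf p[k,k']=\sum_{j=k}^{k'}\mathbf e_{j,\omega_j}$. During round $r\in[N]$, the offline code fires mass $\mu$, at a constant rate, on the column

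$$s\,\big(\xi\mathbf e_0+\Lambda\mathbf g_r+\mathbf p[r+1,r+K]\big).$$

Its cost per episode is $N\mu$. Let $\mathbf y^*$ be its readout, and let $\mathbf w^*$ be the part of $\mathbf y^*$ produced in the current episode.

Let $\psi_k(t)$ equal $1$ before round $k$, fall linearly to $0$ during round $k$, and then stay at $0$. Let $\chi(t)$ rise linearly from $0$ to $1$ in round $0$, stay at $1$, and fall linearly to $0$ in the last round. Define

$$\mathbf v^*=s\chi\frac\delta\xi\,\mathbf e_0-\sum_k\psi_k\Pi_k\mathbf w^*,\qquad\mathbf f=\mathbf y^*+\mathbf v^*.\tag{6}$$

Since $\mathbf v^*$ vanishes at both ends of an episode, $\mathbf f$ is continuous.

**Lemma 4** *The offline code is $\delta$-accurate. Up to the end of round $j$, the signal depends only on earlier episodes, $s$, and $\omega_k$ for $k\le j$.*

**Proof:** The vector $\mathbf h=s\sum_k\psi_k\Pi_k\mathbf w^*$ is nonnegative, and it vanishes in the first and last rounds. In round $j$ it involves only cells $k\ge j$. The column fired in round $j$ has $K$ such cells. The one fired in round $j-i$ has $K-i+1$ for $1\le i\le K$, and older ones have none. Leak only reduces the entries, so

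$$\|\mathbf h\|_1\le\mu\Big(K+\frac{K(K+1)}2\Big)=2\delta.$$

A listed column $\mathbf a$ with pattern $\mathbf p$ has $s\,\mathbf a^\top\mathbf v^*=\chi\delta-\mathbf p^\top\mathbf h$. This lies in $[-\delta,\delta]$, because $\chi=1$ whenever $\mathbf h\ne\mathbf 0$.

For $k>j$ we have $\psi_k=1$ through round $j$, so $\Pi_k\mathbf w^*$ cancels in $\mathbf f$. No other term depends on $\omega_k$. ∎

### 4.3 The cost of one episode

Fix a causal $\eta$-accurate encoder and an episode. Let $\mathbf v$ be the encoder's error, and let $\mathbf w$ be the part of its readout produced in this episode. Let $t_q$ be the end of round $q$.

For $q\in\mathcal Q=\{K+\ell,\dots,N\}$, we test the encoder with

$$\boldsymbol\phi_q=c\,\big(\xi\mathbf e_0+\mathbf p[q-\ell+1,q]\big)+\Lambda^{-2}\big(\xi\mathbf e_0+\Lambda\mathbf g_q\big).$$

Both bracketed vectors are columns. The first checks the last $\ell$ letters, and the second checks the current tag.

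**Lemma 5** *For every $q\in\mathcal Q$,*

$$\mathbb E\big[s\,\boldsymbol\phi_q^\top\mathbf w(t_q)\big]\ge\gamma\mu(c\ell K+1)-(c+\Lambda^{-2})(\eta-\delta).$$

**Proof:** Neither test column uses a cell beyond $q$. By (6), each test column $\mathbf a$ satisfies $s\,\mathbf a^\top\mathbf v^*(t_q)=\delta$. With $\mathbf d=\mathbf v-\mathbf v^*$, the encoder's accuracy gives

$$s\,\boldsymbol\phi_q^\top\mathbf d(t_q)\le(c+\Lambda^{-2})(\eta-\delta).$$

If the episode starts at time $\tau$, then

$$\mathbf w(t_q)=\mathbf w^*(t_q)+e^{-\lambda(t_q-\tau)}\mathbf d(\tau)-\mathbf d(t_q).$$

The variable $\boldsymbol\phi_q^\top\mathbf d(\tau)=\boldsymbol\phi_q^\top\mathbf v(\tau)$ is bounded and independent of $s$. Its product with $s$ has mean zero.

Each cell in $[q-\ell+1,q]$ has been written in $K$ rounds, and tag $q$ in one round. Hence $s\,\boldsymbol\phi_q^\top\mathbf w^*(t_q)\ge\gamma\mu(c\ell K+1)$. Combining the three estimates proves the lemma. ∎

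**Lemma 6** *Let $Z$ be the encoder's cost in the episode, and let $\zeta=2N\xi^2+(N+K)/D$. Then*

$$\sum_{q\in\mathcal Q}\mathbb E\big[s\,\boldsymbol\phi_q^\top\mathbf w(t_q)\big]\le(1+\zeta)\,\mathbb EZ.$$

**Proof:** A unit of mass fired on column $\mathbf a$ in round $j$ contributes at most $\sum_{q\in\mathcal Q,\,q\ge j}|\boldsymbol\phi_q^\top\mathbf a|$.

Condition on the seed, the earlier episodes, $s$, and $\omega_k$ for $k\le j$. By Lemma 4 and causality, this fixes every mass fired in round $j$. The later letters remain uniform. We bound the conditional mean of the contribution by splitting $\mathbf a$ into four parts.

1. The coordinate $\mathbf e_0$ gives at most $N(c+\Lambda^{-2})\xi^2\le2N\xi^2$.
2. A cell $k>j$ belongs to at most $\ell$ tests, and its letter matches $\omega_k$ with probability $1/D$. Such cells give at most $c\ell(N+K)/D\le(N+K)/D$.
3. Test $q=j+i$ contains at most $\max(\ell-i,0)$ cells $k\le j$. Such cells give at most $c\,(\ell+(\ell-1)+\dots+1)=1$.
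4. A tag $\mathbf g_r$ gives at most $1$, and gives $0$ unless $r\ge j$.

A column with tag $r\ge j$ uses no cell $k\le j$. So parts 3 and 4 are never both nonzero, and the total is at most $1+\zeta$. Now sum over columns and rounds. ∎

**Proof of Theorem 4.1:** We may assume $\epsilon<1$. By Lemmas 5 and 6, every episode satisfies

$$\frac{\mathbb EZ}{N\mu}\ge\frac{N-K-\ell+1}{N(1+\zeta)}\left[\gamma(c\ell K+1)-(c+\Lambda^{-2})\frac{\eta-\delta}\mu\right].\tag{7}$$

Fix $K$ and $\ell$. Take $N$ large, then $D$, $\Lambda$ and $1/\xi$ large, and finally $\Delta$ small. Only $\Delta$ depends on $\lambda$, so the dictionary does not. The right side of (7) approaches

$$1+\frac{2K}{\ell+1}-\frac{\eta-\delta}{2\delta}\cdot\frac{K(K+3)}{\ell(\ell+1)}.$$

Let $\kappa=\frac{2\delta}{\eta-\delta}$. As $K,\ell\to\infty$ with $K/\ell\to\kappa$, this tends to

$$1+2\kappa-\kappa=\frac{\eta+\delta}{\eta-\delta}.$$

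Choose the parameters so that the right side of (7) is at least $1+\kappa-\epsilon/2$. Over $M$ episodes, the expected cost is then at least $(1+\kappa-\epsilon/2)MN\mu$. One of the finitely many possible signals forces this much in expectation over the seed alone. By Lemma 4, that signal has $\mathbf{OPT}_\delta\le MN\mu$. Taking $M$ large absorbs $C$. ∎

**Remark 2** Letting $\delta\to\eta$ shows that no dictionary-independent ratio exists when both codes have the same tolerance. The lower bound also does not depend on fractional offline spikes. Rounding each $z_i^*$ down to a multiple of $\alpha$ moves the readout by at most $n\alpha$, which is negligible for small $\alpha$.

## 5 Noisy SNN in the dual world

We now allow one-sided dictionaries and unequal thresholds. The input is a constant $\mathbf b$ plus white noise. With $\mathbf B$ a standard Brownian motion in $\mathbb R^m$, the error obeys

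$$d\mathbf v=(\mathbf b-\lambda\mathbf v)\,dt+\sqrt{2\theta}\,d\mathbf B-A\,d\mathbf z.\tag{8}$$

The noise reaches the neurons through the same weights $A^\top$ as the rest of the input.

Let $p_{\boldsymbol\eta}$ be the probability density on $P(\boldsymbol\eta)$ proportional to the integrand of (2), and let $dS$ denote surface area.

**Theorem 5.1** *Fix $A,\boldsymbol\eta,\mathbf b$, $\lambda\ge0$ and $\theta>0$. There is a constant $C$, depending on these data, such that for every sufficiently small $\alpha$, almost surely*

$$\limsup_{T\to\infty}\|\hat{\mathbf x}(T)-\nabla F(\boldsymbol\eta)\|_1\le C\sqrt\alpha,\qquad\text{where}\quad\partial_iF(\boldsymbol\eta)=\theta\int_{W_i}p_{\boldsymbol\eta}\,dS.$$

The next theorem has no instance-dependent constant. It needs no condition on the angles between walls, and its time and spike bounds do not involve $n$.

**Theorem 5.2** *Suppose $P=P(\boldsymbol\eta)$ contains the unit ball and lies in the ball of radius $R\ge2$, both centred at $\mathbf 0$. For $0<\epsilon\le1$, Algorithm 1 below returns $\hat V$ such that*

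$$\Pr\big[e^{-\epsilon}\operatorname{vol}P\le\hat V\le e^{\epsilon}\operatorname{vol}P\big]\ge\tfrac34.$$

*It uses $n+2m$ neurons, continuous time $O(m^6R^6/\epsilon^5)$, and $O(m^{12}R^8/\epsilon^8)$ spikes in expectation.*

### 5.1 The ideal algorithm with noise

As in [CCL17], we couple the SNN with an ideal particle that is held inside a polytope by continuous pushes. Here the particle is a diffusion. We give it *different* thresholds $\boldsymbol\eta'>0$ and start it in equilibrium.

**Fact 1** ([Tan79]; [BEL18, Section 2]) *For any initial point in $P(\boldsymbol\eta')$ independent of $\mathbf B$, the equation*

$$d\mathbf v^*=(\mathbf b-\lambda\mathbf v^*)\,dt+\sqrt{2\theta}\,d\mathbf B-d\mathbf k$$

*has a unique continuous strong solution in $P(\boldsymbol\eta')$ such that $\mathbf k$ has bounded variation and $d\mathbf k$ lies in the outer normal cone at $\mathbf v^*$. The density $p_{\boldsymbol\eta'}$ is stationary, and the law of $\mathbf v^*(t)$ converges to it in total variation from every starting point.*

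The normal cone is generated by the columns whose constraints are tight. Using a fixed Borel choice of bounded coefficients, write $\mathbf k=A\mathbf z^*$. Then $\mathbf z^*$ is a continuous code, and $z_i^*$ grows only when $A_i^\top\mathbf v^*=\eta_i'$. From now on $\mathbf v^*(0)$ has density $p_{\boldsymbol\eta'}$.

**Lemma 7** *On positive thresholds, $F$ has the gradient given in Theorem 5.1, and this gradient is locally Lipschitz. Moreover $\mathbb E\,\mathbf z^*(T)=T\nabla F(\boldsymbol\eta')$, and $\mathbf z^*(T)/T\to\nabla F(\boldsymbol\eta')$ almost surely.*

**Proof:** See Appendix B. ∎

**Lemma 8** *Drive the SNN and the ideal particle with the same $\mathbf B$. Then*

$$(\boldsymbol\eta-\boldsymbol\eta')^\top\big(\mathbf z(T)-\mathbf z^*(T)\big)\le\frac\alpha2\|\mathbf z(T)\|_1+\frac12\|\mathbf v(0)-\mathbf v^*(0)\|^2.\tag{9}$$

*If $\alpha\le\eta_{\min}$ and $P(\boldsymbol\eta)$ lies in the ball of radius $R$ about $\mathbf 0$, then also*

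$$\frac{\eta_{\min}}2\|\mathbf z(T)\|_1\le\frac{R^2}2+(\theta m+R\|\mathbf b\|)T+\sqrt{2\theta}\int_0^T\mathbf v^\top d\mathbf B.\tag{10}$$

**Proof:** The ideal particle is the error of the code $\mathbf z^*$, with initial readout $\mathbf y^*(0)=\mathbf v(0)-\mathbf v^*(0)$. In (3), we have $A_i^\top\mathbf v^*\le\eta_i'$ always, with equality when $z_i^*$ grows. This gives (9).

For (10), apply Itô's formula to $\frac12\|\mathbf v\|^2$. Each spike lowers this quantity by at least $\alpha(\eta_{\min}-\alpha/2)\ge\alpha\eta_{\min}/2$. ∎

Knowing $\mathbf v$ alone does not determine which neurons fired, since $A$ has a kernel. Inequality (9) recovers this information, because $\boldsymbol\eta-\boldsymbol\eta'$ can point in any direction of $\mathbb R^n$.

**Proof of Theorem 5.1:** The stochastic integral in (10) has a bounded integrand, so it is $o(T)$ almost surely. Hence

$$\limsup_T\|\hat{\mathbf x}(T)\|_1\le H:=\frac{2(\theta m+R\|\mathbf b\|)}{\eta_{\min}}.$$

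For $\mathbf g\in\{\pm1\}^n$, take $\boldsymbol\eta'=\boldsymbol\eta-\sqrt\alpha\,\mathbf g$, which is positive for small $\alpha$. Divide (9) by $T\sqrt\alpha$ and use Lemma 7:

$$\limsup_T\ \mathbf g^\top\big(\hat{\mathbf x}(T)-\nabla F(\boldsymbol\eta)\big)\le\|\nabla F(\boldsymbol\eta')-\nabla F(\boldsymbol\eta)\|_1+\frac{H\sqrt\alpha}2\le C\sqrt\alpha.$$

Maximize over the finitely many $\mathbf g$. ∎

### 5.2 Volume from one spike count

Choose orthonormal coordinates in which no vector $\pm\mathbf e_j$ is a column of $A$. Add these $2m$ vectors as *probe* neurons with a common threshold $\rho$. The dual polytope becomes $P\cap[-\rho,\rho]^m$. Set

$$\rho_0=m^{-1/2},\qquad\beta=m^{3/2},\qquad K=\big\lceil(16\beta R/\epsilon)^2\big\rceil,$$

$$h=\frac{R-\rho_0}K,\qquad\alpha=\frac\epsilon{16\beta K},\qquad T=\frac{16KR^2}\epsilon.$$

**Algorithm 1** (volume by counting spikes)

1. Start the network (8) at $\mathbf v=\mathbf 0$, with $\mathbf b=\mathbf 0$, $\lambda=0$ and $\theta=1$.
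2. For $k=1,\dots,K$, set the probe threshold to $\rho_k=\rho_0+kh$ and continue the run for time $T$.
3. Let $S$ be the total number of probe spikes. Output $\hat V=(2\rho_0)^m\exp(h\alpha S/T)$.

**Proof of Theorem 5.2:** Let $G(\rho)=\log\operatorname{vol}(P\cap[-\rho,\rho]^m)$. The initial cube lies in the unit ball, so $G(\rho_0)=m\log(2\rho_0)$. Also $G(R)=\log\operatorname{vol}P$.

By Lemma 7, $G'$ is the sum of $\partial_iF$ over the probes. By the Brunn–Minkowski inequality, $G$ is concave. Multiplying $\rho$ by $a\ge1$ multiplies the volume by at most $a^m$. Therefore

$$0\le G'(\rho)\le m/\rho\le\beta\qquad(\rho\ge\rho_0).$$

Let $X_k$ be the mass fired by the probes in stage $k$, divided by $T$. Define $Y_k\ge X_k$ in the same way for all neurons. Let $\mathbb E_k$ denote expectation given the history before stage $k$. We must show that $h\sum_kX_k$ approximates $G(R)-G(\rho_0)$.

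*Second moment.* Thresholds only rise, so each stage starts inside its polytope and Lemma 8 applies to it. All thresholds are at least $\rho_0\ge\alpha$. Since $T\ge16R^2$, the right side of (10) has conditional $L^2$ norm at most $R^2/2+mT+R\sqrt{2T}\le2mT$. Hence

$$\mathbb E_kY_k^2\le(4m/\rho_0)^2=16\beta^2.\tag{11}$$

*Bias.* Apply (9) in stage $k$ twice, giving the ideal particle probe thresholds $\rho_{k-1}$ and $\rho_{k+1}=\rho_k+h$. Leave the other thresholds unchanged. After dividing by $T$, the right side has conditional mean at most $2\alpha\beta+2R^2/T=\epsilon/(4K)$. By Lemma 7,

$$hG'(\rho_{k+1})-\frac\epsilon{4K}\le h\,\mathbb E_kX_k\le hG'(\rho_{k-1})+\frac\epsilon{4K}.$$

Since $G'$ is nonincreasing with values in $[0,\beta]$, both Riemann sums are within $2h\beta$ of $G(R)-G(\rho_0)$. Also $2h\beta\le2\beta R/K\le\epsilon/4$. Thus, almost surely,

$$\Big|h\sum_k\mathbb E_kX_k-\big(G(R)-G(\rho_0)\big)\Big|\le\frac\epsilon2.$$

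*Fluctuation.* The variables $X_k-\mathbb E_kX_k$ are martingale differences. By (11), $h\sum_k(X_k-\mathbb E_kX_k)$ has variance at most

$$16\beta^2h^2K\le\frac{16\beta^2R^2}K\le\frac{\epsilon^2}{16}.$$

By Chebyshev's inequality, its absolute value exceeds $\epsilon/2$ with probability at most $1/4$. This proves the accuracy claim.

*Resources.* The running time is $KT=O(m^6R^6/\epsilon^5)$. By (11), the expected number of spikes is at most $4\beta KT/\alpha=O(m^{12}R^8/\epsilon^8)$. ∎

**Remark 3** This proof uses no mixing-time estimate. Only the ideal particle has to be in equilibrium, and it exists only in the analysis.

**Remark 4** The order polytope of an $m$-element poset has volume $1/m!$ times the number of linear extensions. After translation and scaling, it satisfies the hypothesis with $R=O(m^{3/2})$. So a noisy SNN approximately counts linear extensions in polynomial time, a problem whose exact version is #P-complete [BW91].

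## A Lemmas for online coding

### A.1 Proof of Lemma 1

Suppose an infinite sequence of spikes has times converging to $t^*<\infty$. This includes the case of infinitely many spikes at one instant. Since the signal starts in the interior, $t^*>0$.

Put $r=\frac12(\eta_{\min}-\alpha/2)$. By continuity, choose $t_0<t^*$ such that

$$\|\mathbf f(t)-e^{-\lambda(t-t_0)}\mathbf f(t_0)\|\le r\quad\text{on }[t_0,t^*].$$

Let $\mathbf q(t)=e^{-\lambda(t-t_0)}\mathbf f(t_0)-\mathbf y(t)$. Between spikes, $\mathbf q'=-\lambda\mathbf q$. Just before a spike of neuron $i$, we have $A_i^\top\mathbf q\ge\eta_{\min}-r$. So the spike lowers $\frac12\|\mathbf q\|^2$ by at least $\alpha(\eta_{\min}-r-\alpha/2)=\alpha r$. This cannot happen infinitely often. ∎

### A.2 Proof of Lemma 3

Choose $L$ greater than every column length. Replace each column $\mathbf a$ by the two unit vectors

$$\mathbf a^\pm=L^{-1}\big(\mathbf a,\ \pm\sqrt{L^2-\|\mathbf a\|^2}\big)\in\mathbb R^{m+1},$$

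and replace each signal $\mathbf f$ by $(L\mathbf f,0)$. The new columns are distinct and closed under negation. They span $\mathbb R^{m+1}$ when the old ones span $\mathbb R^m$, as those of Section 4.1 do.

Given an old code $\mathbf z^*$, fire $L^2z^*_{\mathbf a}/2$ on each of $\mathbf a^\pm$. The readout is $(L\mathbf y^*,0)$, the potentials are unchanged, and the cost is multiplied by $L^2$.

Conversely, given an encoder $\mathbf z'$ for the new dictionary, put $z_{\mathbf a}=(z'_{\mathbf a^+}+z'_{\mathbf a^-})/L^2$. The potential of $\mathbf a$ is the average of those of $\mathbf a^+$ and $\mathbf a^-$. So accuracy and causality are preserved, and the cost is divided by $L^2$. The lower bound therefore transfers. ∎

## B Proof of Lemma 7

**The gradient.** By Fubini's theorem, the derivative in $\eta_i$ of the integral in (2) is the integral of the same function over $W_i$, provided the latter is continuous in the thresholds. We show that it is locally Lipschitz.

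Write the points of the $i$-th hyperplane as $\eta_iA_i+\mathbf q$ with $\mathbf q\perp A_i$. Constraint $j\ne i$ becomes

$$A_j^\top\mathbf q\le\eta_j-\eta_iA_j^\top A_i.$$

If $A_j=-A_i$, this always holds strictly. Otherwise it defines a half-space of $A_i^\perp$ with a fixed nonzero normal. Changing the thresholds by $O(h)$ moves each such half-space by $O(h)$. Within a bounded region, this changes the wall by a set of area $O(h)$. The integrand is smooth, so the wall integrals are locally Lipschitz.

The formula for $\nabla F$ and its local Lipschitz continuity follow. The same description shows that distinct walls meet in area zero.

**The mean push.** Let $p=p_{\boldsymbol\eta'}$, and let $W_i'$ be the walls of $P(\boldsymbol\eta')$. Define measures supported on these walls by

$$\nu_i(E)=\mathbb E\int_0^1\mathbf 1_E(\mathbf v^*)\,dz_i^*.$$

Itô's formula for $\frac12\|\mathbf v^*\|^2$ shows that $\sum_i\eta_i'z_i^*(1)$ is integrable, so the measures are finite.

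For smooth $\varphi$, Itô's formula, stationarity and the divergence theorem give

$$\sum_i\int A_i^\top\nabla\varphi\,d\nu_i=\theta\int_{P(\boldsymbol\eta')}\operatorname{div}(p\nabla\varphi)\,d\mathbf v=\theta\sum_i\int_{W_i'}A_i^\top\nabla\varphi\;p\,dS.\tag{12}$$

Here we used $\theta\nabla p=(\mathbf b-\lambda\mathbf v)p$.

Take $\varphi=(A_i^\top\mathbf v-\eta_i')\,\psi(\mathbf v)$, where $\psi$ is smooth and compactly supported in

$$U_i=\{\mathbf v:A_j^\top\mathbf v<\eta_j'\text{ for all }j\ne i\}.$$

Then (12) shows that $\nu_i=\theta p\,dS$ on $W_i'\cap U_i$. The rest of $W_i'$ has area zero, so $\mathbb Ez_i^*(1)\ge\partial_iF(\boldsymbol\eta')$.

Taking $\varphi=\frac12\|\mathbf v\|^2$ in (12) gives

$$\sum_i\eta_i'\,\mathbb Ez_i^*(1)=\sum_i\eta_i'\,\partial_iF(\boldsymbol\eta').$$

All $\eta_i'$ are positive, so equality holds for each $i$. By stationarity, $\mathbb E\,\mathbf z^*(T)=T\nabla F(\boldsymbol\eta')$.

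**The long-run push.** Consider the pairs consisting of $\mathbf v^*(j)$ and the increments of $\mathbf B$ on $[j,j+1]$, for $j=0,1,\dots$. By Fact 1, they form a stationary ergodic Markov chain. The increment $\mathbf z^*(j+1)-\mathbf z^*(j)$ is a fixed integrable function of the $j$-th pair. Birkhoff's theorem and the monotonicity of $\mathbf z^*$ give $\mathbf z^*(T)/T\to\nabla F(\boldsymbol\eta')$ almost surely. ∎
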